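# Exact simultaneous approximation ratios for related and unrelated machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak simultaneous approximation ratio (WAR) measures how well one schedule can approximate, for every $i$, the least possible sum of the $i$ largest machine loads. Wan (2013) placed it between $(\sqrt m+1)/2$ and $\sqrt m$ for $m$ related or unrelated machines. We determine it for every $m\ge2$, with machine speeds taken as part of the input. For both machine types it equals $(\sqrt m+1)/2$ under preemptive or fractional processing. Under non-preemptive processing it equals the positive root $\rho$ of $(\rho-1)((m-1)\rho+1)=\lfloor m^2/4\rfloor$. For non-preemptive scheduling on identical machines we lower the upper bound from $1.388$ to $\sqrt{3/2}<1.225$.

**Keywords.** scheduling; simultaneous approximation ratio; majorization; all-norm approximation

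## 1 Introduction

A schedule with the best makespan may be poor under other measures of load balance. It is therefore natural to ask how close a single schedule can come to all the optima at once.

Approximation under prefix sums was studied by Goel and Meyerson (2006) and by Kumar and Kleinberg (2006). A guarantee for all prefix sums implies the same guarantee for all symmetric monotone norms (Goel and Meyerson 2006). For identical machines, Chandra and Wong (1975) obtained the factor $3/2$ for all $L_p$ norms, and Azar and Taub (2004) obtained $1.388$ for all norms. Azar et al. (2004) obtained the factor $2$ for all $L_p$ norms under restricted assignment.

The closest work is Wan (2013), who introduced the parameter studied here. For identical machines he proved the upper bound $3/2$, and $\sqrt5-1$ when $m=3$. For related and unrelated machines he proved $(\sqrt m+1)/2\le WAR\le\sqrt m$, and he closed this gap only for fractional processing on related machines. A lower bound of order $\sqrt m$ also appears in Gupta et al. (2023).

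Consider jobs $J_1,\dots,J_n$ and machines $M_1,\dots,M_m$, where $m\ge2$. Job $J_j$ needs time $p_{ij}>0$ on $M_i$. The machines are *identical* if $p_{ij}=p_j$, *related* if $p_{ij}=p_j/s_i$, and *unrelated* in general. The speeds $s_i$ are part of the input. Under *non-preemptive* processing each job runs on one machine. Under *preemptive* processing a job may be split, but its parts may not overlap in time. Under *fractional* processing they may overlap.

The *load* $L_i^S$ is the time at which $M_i$ finishes in schedule $S$. Let $\sigma_i(S)$ be the sum of the $i$ largest loads, and put
$$f(i)=\inf_S\sigma_i(S),\qquad s(S)=\max_{1\le i\le m}\frac{\sigma_i(S)}{f(i)}.$$
For a problem $\mathcal P$, the ratio $WAR(\mathcal P)$ is the supremum of $\inf_S s(S)$ over its instances. As in Wan (2013), $P,Q,R$ denote the three machine types and $NP,PP,FP$ the three processing modes.

Let $\rho_m$ be the positive root of $(\rho-1)((m-1)\rho+1)=\lfloor m^2/4\rfloor$, that is,
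$$\rho_m=\frac{m-2+\sqrt{m^2+4(m-1)\lfloor m^2/4\rfloor}}{2(m-1)}.$$
Thus $\rho_2,\dots,\rho_5$ are $\sqrt2,\frac32,\frac53,\frac74$, and $\rho_m=\frac{\sqrt m+1}2+\frac1{2(\sqrt m+1)}$ for even $m$. Table 1 shows our results.

| | identical machines | related machines | unrelated machines |
|---|---|---|---|
| non-preemptive | $1.057<WAR\le\sqrt{3/2}$ for $m\ge3$ | $\rho_m$ | $\rho_m$ |
| preemptive | $1$ † | $\frac{\sqrt m+1}2$ | $\frac{\sqrt m+1}2$ |
| fractional | $1$ † | $\frac{\sqrt m+1}2$ † | $\frac{\sqrt m+1}2$ |

*Table 1: Values of WAR. Entries marked † are from Wan (2013).*

Five of the six entries left open by Wan are now exact, and the value for $Pm(NP)$ with $m\ge 3$ remains open. Our upper bounds concern existence; we do not claim polynomial running times.

We use a standard description of prefix sums (see, e.g., Chakrabarty and Swamy 2019). With $E(S,\tau)=\sum_\ell(L^S_\ell-\tau)^+$,
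$$\sigma_i(S)\le i\tau+E(S,\tau),\tag{1}$$
and equality holds when $\tau$ is the $i$-th largest load.

Section 2 treats identical machines. Section 3 gives lower bounds for related machines. Section 4 proves the matching upper bounds for unrelated machines.

## 2 Identical machines

For a lower bound that is uniform in $m\ge3$, we take Wan's three-machine instance, recompute the length of its long job, and add copies of that job. There are jobs of lengths $2,2,2,3,3$ and $m-2$ jobs of length $B=(\sqrt{313}-9)/2$. The groups $\{2,2,2\},\{3,3\}$ show that $f(1)\le6$. The groups $\{B,2\},\{3,2\},\{3,2\}$ show that $f(2)\le B+7$. A schedule with makespan below $B+2$ leaves every long job alone, so it has $\sigma_2\ge12$. Hence
$$WAR(Pm(NP))\ge\frac{B+2}6=\frac{12}{B+7}>1.057.$$

For the upper bound, call a schedule *minimal* if no schedule has all its $\sigma_i$ at most as large and one of them smaller. Every schedule can be replaced by a minimal one without increasing any $\sigma_i$. Such a replacement does not increase $E(S,\tau)=\max_{0\le i\le m}(\sigma_i(S)-i\tau)$ either.

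In a minimal schedule, the jobs of two or three machines cannot be redistributed so that their largest load decreases and their smallest load does not decrease. Indeed, the new loads would be strictly majorized by the old ones. For two machines the second condition is automatic.

In particular, if $\lambda$ is the smallest load, every job on a machine of load $L$ has length at least $L-\lambda$. So a machine with three or more jobs has load at most $3\lambda/2$.

**Lemma 1.** *Let a minimal schedule have smallest load $\lambda$. Suppose that some machine holds exactly two jobs, of lengths $p\ge q$, with $p+q>3\lambda/2$. Then $p<2q$, and every other machine holds a job of length at least $p$ or two jobs of length at least $q$.*

*Proof.* Put $L=p+q$. From $q\ge L-\lambda$ we get $p\le\lambda<2q$.

Suppose that a machine $M$ violates the last assertion. If $M$ has at most two jobs, put its longest job with $q$ and its other job with $p$. Both new loads are below $L$, a contradiction. So $M$ has at least three jobs, and its load is at most $3\lambda/2<L$.

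If the load of $M$ exceeds $\lambda$, set aside its shortest job, which has length at most $\lambda/2$. In either case the remaining jobs have total length at most $\lambda$. All of them except the longest therefore have length at most $\lambda/2$. Remove these shorter jobs one at a time until the total left is below $p$. The removed jobs total at most $\lambda-p+\lambda/2<q$. Put the removed jobs with $p$ and the jobs left with $q$. This gives two loads below $L$.

If no job was set aside, we have a contradiction. If one of the two loads is at most $\lambda$, adding the set-aside job to it also gives a contradiction. Otherwise add that job to a third machine of load $\lambda$. All three new loads then lie strictly between $\lambda$ and $L$, which again contradicts minimality. □

**Lemma 2.** *Let $S$ and $T$ be minimal schedules of one instance, both with smallest load at most $\omega$. Then they have the same multiset of loads exceeding $3\omega/2$.*

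*Proof.* We use induction on $m$, the case $m=1$ being trivial. Let $L$ be the larger of the two makespans, attained in $S$, and assume $L>3\omega/2$. A machine of load $L$ in $S$ holds one or two jobs. We claim that some machine in $T$ holds jobs of exactly the same lengths.

This is clear for one job. For two jobs $p\ge q$, give weight $2$ to jobs of length at least $p$, and weight $1$ to jobs with length in $[q,p)$. By Lemma 1 the total weight is at least $2m+1$, so some machine has weight at least $3$ in $T$. Its load is at most $p+q<3q$. It must therefore hold exactly two jobs, of lengths $p$ and $q$.

Delete these two machines with their jobs. What remains are minimal schedules of one smaller instance, with unchanged smallest loads. The lemma follows by induction. □

**Theorem 3.** *$WAR(Pm(NP))\le\sqrt{3/2}$ for every $m$.*

*Proof.* Put $\alpha=\sqrt{3/2}$. Let $Z$ be a schedule maximizing the smallest load, and call that load $\omega$. Choose a minimal schedule $S$ that minimizes $E(S,\alpha\omega)$ over all schedules. Fix $i$ and a minimal schedule $T$, and let $\tau$ be the $i$-th largest load of $T$. It suffices to show $\sigma_i(S)\le\alpha\sigma_i(T)$.

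Suppose $\tau>\alpha\omega$. By Lemma 2, for each $j\le i$ the $j$-th largest load of $S$ either equals that of $T$ or is at most $\alpha^2\omega<\alpha\tau$. The inequality follows.

If $\omega\le\tau\le\alpha\omega$, then
$$\sigma_i(T)=i\tau+E(T,\tau)\ge i\omega+E(S,\alpha\omega).$$
If $\tau<\omega$, then
$$\sigma_i(T)\ge\sum_jp_j-(m-i)\omega=i\omega+E(Z,\omega)\ge i\omega+E(S,\alpha\omega).$$
In both cases (1) gives $\sigma_i(S)\le i\alpha\omega+E(S,\alpha\omega)\le\alpha\sigma_i(T)$. □

## 3 Related machines

Both lower bounds use one fast machine and $m-1$ equal slow machines, as in Wan (2013). The first bound is his, and we include a short proof.

**Lemma 4.** *$WAR(\mathcal P)\ge(\sqrt m+1)/2$ for $\mathcal P\in\{Qm(PP),Qm(FP)\}$.*

*Proof.* Let both the speeds and the job lengths be $\sqrt m+1,1,\dots,1$. Then $f(1)\le1$ and $f(m)\le\sqrt m$. If $M_1$ works for time $x$ in $S$, the total load is at least
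$$x+(m+\sqrt m)-(\sqrt m+1)x=\sqrt m\,(\sqrt m+1-x).$$
Hence $s(S)\ge\max\{x,\sqrt m+1-x\}\ge(\sqrt m+1)/2$. □

From now on we write
$$N=m-1,\qquad\rho=\rho_m,\qquad\beta=\rho-1,\qquad\Omega=\lfloor m^2/4\rfloor=\beta(N\rho+1).$$

**Theorem 5.** *$WAR(Qm(NP))\ge\rho_m$.*

*Proof.* Put $t=\lfloor m/2\rfloor$ and $\varepsilon=\beta/t$. Since $N\rho\beta<\Omega=t(m-t)\le tN$, we have $1/\varepsilon>\rho$. Let both the speeds and the job lengths be $1,\varepsilon,\dots,\varepsilon$. Then $f(1)\le1$ and $f(m)\le1+N\varepsilon$.

A schedule with makespan below $\rho$ puts the long job on $M_1$, together with at most $t-1$ short jobs. Its total load is therefore at least
$$m-t+1+(t-1)\varepsilon=\rho+\frac{\Omega-\beta}t=\rho(1+N\varepsilon).$$
So every schedule has $s(S)\ge\rho$. □

## 4 Unrelated machines

Wan's bound $\sqrt m$ takes the better of two schedules, one minimizing the makespan and one minimizing the total load. We combine two schedules instead. Throughout, we scale so that $f(1)=1$. We let $S_0$ be a schedule of makespan $1$ and put $A=f(m)=\sum_j\min_ip_{ij}$.

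**Lemma 6.** *If $\alpha>0$ and an affine function is at most $\alpha f$ at two indices, then it is at most $\alpha f$ at all indices between them.*

*Proof.* Each sequence $\sigma_i(S)$ is concave in $i$. Hence so is their infimum $f$. □

**Lemma 7.** *$WAR(\mathcal P)\le(\sqrt m+1)/2$ for $\mathcal P\in\{Rm(PP),Rm(FP)\}$.*

*Proof.* Put $\alpha=(\sqrt m+1)/2$. If $A\le\alpha$, run every job on a machine where it is fastest. Otherwise put $\lambda=(A-\alpha)/(A-1)$. During $[0,\lambda]$ run $S_0$ scaled by $\lambda$. Then run the rest of each job on a machine where it is fastest, without idle time. This schedule is feasible and satisfies
$$\sigma_i\le\lambda i+(1-\lambda)A.$$
The right side equals $\alpha$ at $i=1$. At $i=m$ it is at most $\alpha A$, because
$$(\alpha-1)A(A-1)-(A-\alpha)(m-A)=\alpha(A-\sqrt m)^2\ge0.$$
Now apply Lemma 6. □

For $Rm(NP)$ we keep the jobs of some machines where $S_0$ puts them, and process all other jobs as in a second schedule. Lemmas 9 and 10 concern the choice of the second schedule, and Lemma 11 chooses the machines. We first record some properties of $\rho$.

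**Lemma 8.** *Let $m\ge3$. Then:*

*(a) $\rho\ge2-1/N$; moreover $\rho<2$ for $m\le7$ and $\rho>2$ for $m\ge8$;*

*(b) $m\le4\rho\beta\le\min\{\rho^3,m+2\}$;*

*(c) $\rho^3+\rho^2\beta/(m-2)\ge m+\beta$.*

*Proof.* The function $(x-1)(Nx+1)$ increases for $x\ge1$. It equals $2(m-2)\le\Omega$ at $x=2-1/N$, and $2m-1$ at $x=2$. This gives (a).

We have $\rho^3-4\rho\beta=\rho(\rho-2)^2\ge0$ and $4\rho\beta\le m^2/N\le m+2$. If $4\rho\beta<m$, then $m^2-1\le4\Omega<Nm+m/\rho$. This gives $\rho<m/N\le3/2$, contrary to (a). So (b) holds.

Let $D$ be the left side of (c) minus its right side. From $m+1\le4\Omega/N=4\rho\beta+4\beta/N$ we get
$$D\ge(\rho-2)(\rho^2-2\rho-1)+\beta\Big(\frac{\rho^2}{N-1}-\frac4N\Big).$$
The second term is nonnegative by (a). The first is nonnegative unless $2<\rho<1+\sqrt2$, which by (a) and (b) requires $8\le m\le13$. For these six values, $\rho$ is at least $2.04$, $2.115$, $2.2$, $2.267$, $2.34$, $2.4$, respectively. The expression $D$ increases with $\rho$, and substituting these numbers gives $D>0.05$ in each case. □

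It is convenient to shift indices and put $F(j)=f(j+1)$ for $0\le j\le N$. Call a schedule *good* if $\sigma_{j+1}\le\rho F(j)$ for all $j$. **Until the end of Lemma 12, we fix an instance of $Rm(NP)$ and suppose that it has no good schedule.**

If $A\le\rho$, a schedule of total load $A$ is good. If $A\ge m/\rho$, then $S_0$ is good by Lemma 6, since $\sigma_{j+1}(S_0)\le j+1$. Hence
$$\rho<A<m/\rho.\tag{2}$$
This is impossible for $m=2$, so $m\ge3$.

For each $z\in\{0,\dots,N\}$ let $C_z$ minimize $\sigma_{z+1}$. Let $\tau_z$ be its $(z+1)$-th largest load, except that $\tau_N=0$. Put
$$H_z=E(C_z,\tau_z),\qquad V_z(j)=H_z+(j+1)\tau_z.$$
By (1), $V_z(j)\ge\sigma_{j+1}(C_z)\ge F(j)$ for all $j$, with equality at $j=z$. Comparing two of these lines at their own indices shows that $\tau_z$ is nonincreasing in $z$.

Call $z$ *low* if $V_z(0)\le\rho$, and *high* otherwise. If $z$ is low, then $V_z(N)>\rho A$, since otherwise $C_z$ would be good by Lemma 6. As $V_z(0)\ge1$, it follows that
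$$\rho F(z)\ge\rho+z\eta\quad\text{for low }z,\qquad\text{where }\eta=\rho(\rho A-1)/N.\tag{3}$$

Now let $z$ be high. Drop the subscript $z$ and put $e=(H-1)/N$. The *class* of $z$ is the least $k\in\{0,\dots,N-1\}$ with $(N-k)e+\tau\le\beta$, if there is one. Since $z$ is high, $k\ge1$. Define
$$r=N-k,\qquad t=r+1=m-k,\qquad u=te+\tau-\beta,\qquad W(j)=k+1+re+(j+1)\tau.$$
The function $W$ will bound the prefix sums of the combined schedule. By the choice of $k$,
$$0<u\le e\le\beta/r,\qquad W(k)\le\rho+k(1+\tau).\tag{4}$$
With $\theta=1+N\beta/t$ and $g=\rho+k-\beta/t$, substitution gives
$$V(j)=\theta+\frac{Nu+(jt-k+1)\tau}t,\qquad W(j)=g+\frac{ru+(jt+1)\tau}t,\qquad\rho\theta-g=\frac{\Omega-tk}t\ge0.\tag{5}$$

Call $z$ *admissible* if it is high, has a class $k<z$, and satisfies $z>\rho\beta$ and $W(N)\le\rho A$.

The index $N$ is admissible. It is high by (2). It has a class because $\rho(A-1)<m-\rho\le\Omega-\beta=N\rho\beta$. It exceeds $\rho\beta$ by Lemma 8(b). Finally, (5) with $\tau=0$ gives $W(N)\le\rho V(N)=\rho A$.

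From now on **$z$ is the least admissible index**, and the symbols above refer to it.

**Lemma 9.** *$W(k)\le\rho+k\eta$. If $k\ge2$, then $\eta\ge1+\tau$.*

*Proof.* Since $t\ge2$ and $k<z$, we have $z-(k-1)/t\ge z/2+1$. This is at least $\rho$: use $z\ge2$ if $\rho\le2$, and $z>\rho\beta$ otherwise. From $A\ge V(z)$, (5) and $\rho^3\ge m$, we obtain
$$N\eta\ge\rho^2\theta-\rho+\rho^2Nu/t+m\tau.$$

If $k\ge2$, then $\theta\ge\rho+\beta/(m-2)$, and Lemma 8(c) gives $\rho^2\theta-\rho\ge N$. So $\eta\ge1+\tau$, and (4) gives the first assertion.

If $k=1$, then $t=N$, $\theta=\rho$ and $N(W(1)-\rho)=N-\beta+ru+m\tau$. It suffices to show $\rho^3+\rho^2u\ge m+ru$. This holds at $u=0$ by Lemma 8(b) and at $u=\beta/r$ by Lemma 8(c). Hence it holds on the whole range in (4). □

**Lemma 10.** *$W(k)\le\rho F(k)$.*

*Proof.* If $k$ is low, use (3) and Lemma 9. So let $k$ be high, and let primes denote the quantities attached to the index $k$. Suppose that $\rho V'(k)<W(k)$. We show that $k$ is admissible, contrary to the choice of $z$.

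Since $\tau'\ge\tau$, (4) gives $\rho^2+k\tau<\rho V'(k)<\rho+k+k\tau$. Thus $k>\rho\beta$.

Also $V'\le V$ on the real interval $[0,k]$. The identity $re+\tau=\frac rN(V(k/r)-1)$ and its analogue for $V'$ give $re'+\tau'\le re+\tau\le\beta$. So the index $k$ has a class $k'\le k$.

*Step 1: $k'<k$.* Suppose $k'=k$, and put $\Delta=\tau'-\tau\ge0$. From $V'(z)\ge V(z)$ and (5) we get $u-u'\le t\Delta$. Since $kr+1\ge N$ and $\beta\ge k/N$, we have $\rho(kr+1)\ge kt+1$. Therefore
$$t\big(\rho V'(k)-W(k)\big)\ge\Omega-tk+\rho(kr+1)\Delta-r(u-u').$$
If $\rho(kr+1)\ge rt$, the right side is nonnegative.

Otherwise $k<r$ and $t>\rho k$, so $d=t-k$ satisfies $d\ge2$ and $d>\beta k$. Then $\Omega-tk=\lfloor d^2/4\rfloor\ge d-1\ge\beta$. The last inequality is clear for $\beta\le1$, and follows from $k>\rho\beta>2$ for $\beta>1$. As $ru\le\beta$, the right side is again nonnegative.

Both cases contradict our supposition. Hence $1\le k'<k$ and $t'\ge t+1$.

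*Step 2: $W'(N)\le\rho A$.* The quotient $(Nt'+1)/(kt'-k'+1)$ equals $(Nt'+1)/((k+1)t'-N)$, which decreases in $t'$. So it is at most
$$\Lambda=\frac{mt+k}{kt+2}.$$
As $\Lambda\ge1$, (5) yields
$$W'(N)\le g'+\Lambda\big(V'(k)-\theta'\big),\qquad V'(k)\ge\theta'.\tag{6}$$
If $\Lambda\le\rho$, then (6) and $g'\le\rho\theta'$ give $W'(N)\le\rho V'(k)\le\rho A$.

This covers the case $k>t$. Indeed, in that case $\Lambda\le2-3/(kt+2)$. For $m\ge8$ this is below $2<\rho$. For $m\le7$ we have $kt+2\le\Omega+2\le3N$, so $\Lambda\le2-1/N\le\rho$.

There remains the case $\Lambda>\rho$ and $2\le k\le t$. Here $m\ge4$. Also $k\ge\rho$, since $k\ge2$ and $k>\rho\beta$. By Lemma 8,
$$\Lambda k\le m+1\le\Big(2-\frac1N\Big)\Big(\frac m2+1\Big)\le\rho t',\qquad\Lambda\le\max\Big\{\frac mk,\frac k2\Big\}\le\rho^2.$$
Put $\xi=\beta/t-\beta/t'>0$. Using $\Omega\ge kt$, we find
$$g-\rho\theta'=k-\frac\Omega{t'}-\xi\le\frac{k(k-k')}{t'}-\xi.$$
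Since $1<\Lambda/\rho\le t'/k$, it follows that $(\Lambda/\rho)(g-\rho\theta')\le k-k'-\xi=g-g'$. Moreover, $z>k$ and $t\ge k$ give $0\le W(k)-g\le V(z)-\theta$ by (5). Substituting $V'(k)<W(k)/\rho$ into (6), we get
$$W'(N)\le g'+\frac\Lambda\rho(g-\rho\theta')+\frac\Lambda\rho\big(W(k)-g\big)\le g+\rho\big(V(z)-\theta\big)\le\rho V(z)\le\rho A.$$
Thus $k$ is admissible, a contradiction. □

We now combine $S_0$ with $C=C_z$. Put $b=\beta-\tau$ and $Y=H-1-b=V(0)-\rho$. Then $re\le b<te$. Together with (2), $V(z)\le A$, $z\ge k+1$ and $m\le\rho^3$, this gives
$$(k-1)e<Y\le ke,\qquad Y<\frac m\rho-\rho-(k+1)\tau\le\rho\beta,\qquad H<\frac m\rho-(k+2)\tau.\tag{7}$$
In particular, $e<1/\rho-(k+2)\tau/N<1$.

Let $w_{i\ell}$ be the total processing time on $M_\ell$ of the jobs that $S_0$ puts on $M_i$ and $C$ puts on $M_\ell$. Define
$$v_{i\ell}=\begin{cases}w_{i\ell}\,(1-\tau/L^C_\ell)&\text{if }L^C_\ell>\tau,\\0&\text{otherwise.}\end{cases}$$
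Column $\ell$ of this matrix has sum $\gamma_\ell=(L^C_\ell-\tau)^+$, and all entries together sum to $H=1+Ne$.

For a set $U$ of rows with complement $K$, put $y_\ell=\sum_{i\in U}v_{i\ell}$ and
$$v(U)=\sum_\ell y_\ell,\qquad\operatorname{cut}(U)=\sum_{\ell\in K}y_\ell,\qquad\operatorname{ex}(U)=\operatorname{cut}(U)+\sum_{\ell\in U}(y_\ell-1)^+.$$
We call $v(U)$ the *weight* of $U$. Note that $\operatorname{ex}(U)\le\max\{\operatorname{cut}(U),v(U)-1\}$.

**Lemma 11.** *Some set $U$ satisfies $|K|+v(U)\le k+1+re$ and $\operatorname{ex}(U)\le b$.*

*Proof.* The set of all rows satisfies the first condition. So we may assume $\sum_\ell(\gamma_\ell-1)^+>b$. Call a column *big* if $\gamma_\ell>1$, and *small* otherwise. If there are $\nu\ge1$ big columns, the small ones have total
$$Z<Y-(\nu-1).$$
In particular $\nu<Y+1\le k+1$.

Any set of $r$ rows with weight at most $re$ satisfies both conditions. So assume there is none. Then every set of $a\ge r$ rows has weight greater than $ae$. Taking complements,
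$$v(U)<1+(|U|-1)e\qquad\text{whenever }1\le|U|\le k+1.\tag{8}$$

*Case 1: $k\le r$.* Let $Q$ consist of the $2k+1$ heaviest rows. Choose $K\subseteq Q$ to consist of $k$ indices of small columns, which is possible as $\nu\le k$. The set $K$ and the rows outside $Q$ together form $r$ rows, so their average weight exceeds $e$. The rows of $K$ are the heaviest of these, so $v(K)>ke$. The complement $U$ of $K$ thus has $v(U)<1+re$ and $\operatorname{cut}(U)\le Z\le ke\le b$. Both conditions hold.

*Case 2: $k\ge t$.* By (8), every set of $t$ rows has weight below $1+re$. It suffices to find one whose cut is at most $b$. We use three estimates.

(i) A uniformly random set of $t$ rows has expected cut at most $tkH/(mN)$.

(ii) Since $k\ge2$, we have $\rho\beta e<\beta-4\rho\beta\tau/N\le b<te$. So $Y<\rho\beta<t$, and $\nu\le t$. We may therefore let $K$ consist of the $k$ columns of least sum, all of which are small. The cut is then at most $k(Y-\nu+1)/(m-\nu)$. This is at most $kY/N$, and for $\nu\ge2$ it is at most $k(Y-1)/(N-1)$.

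(iii) Suppose that column $1$ is the only big column. Put $x=\sum_{\ell\ne1}v_{1\ell}$, so that $x<1$ by (8). Let $U$ consist of row $1$ and $r$ other rows chosen uniformly at random. The expected cut is at most
$$\frac kNx+\frac{kr}{N(N-1)}(Z-x)=\frac{k\,(rZ+(k-1)x)}{N(N-1)}\le\frac{k\,(rY+k-1)}{N(N-1)}.$$

If $\Omega-tk\ge\beta$, then $tk\le N\rho\beta$. Also $t(k+2)\ge2m$ and $2k\ge m$, so $tk(k+2)\ge mN$. By (7), estimate (i) is then at most $\beta-\tau=b$.

If $k^2\le Nr$, estimate (ii) is at most $b$, because $Y\le ke\le kb/r$.

Suppose that neither holds, and put $d=k-t$. Then
$$\lfloor d^2/4\rfloor<\beta,\qquad(d+1)(r+d+1)>r^2.$$
The second inequality gives $r\le2d+1$, so $m\le5d+4$. If $d\ge3$, the first gives $m+2\ge4\rho\beta>4d(d-1)>5d+6$, which is impossible. Checking $d=0,1,2$ leaves the seven pairs in Table 2; the pair $(m,k)=(6,4)$ drops out because $\beta<1$ there. In the table, $Y_0$ is an upper bound on $m/\rho-\rho$.

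| $(m,k)$ | $(4,2)$ | $(5,3)$ | $(7,4)$ | $(8,5)$ | $(9,5)$ | $(10,6)$ | $(12,7)$ |
|---|---|---|---|---|---|---|---|
| $Y_0$ | 0.74 | 1.11 | 1.67 | 1.89 | 2.15 | 2.35 | 2.79 |
| $\frac{k(Y_0-1)}{N-1}\le$ | 0 | 0.11 | 0.54 | 0.75 | 0.83 | 1.02 | 1.26 |
| $\frac{k(rY_0+k-1)}{N(N-1)}\le$ | 0.58 | 0.78 | 0.85 | 0.93 | 0.94 | 1.01 | 1.10 |
| $\beta\ge$ | 0.66 | 0.75 | 0.94 | 1.04 | 1.11 | 1.20 | 1.34 |

*Table 2: The remaining pairs $(m,k)$.*

For all seven pairs we have $kr(k+1)\ge N(N-1)$ and $Y\le Y_0-(k+1)\tau$. So estimate (ii) for $\nu\ge2$, and estimate (iii) for $\nu=1$, are at most the corresponding table entry minus $\tau$. This settles every case except $(m,k)=(5,3)$ with $\nu=1$.

In that last case $z=N$, so $\tau=0$, $b=3/4$, $H<20/7$ and $Z<31/28$. We may assume that every set $\{1,i\}$ has cut greater than $3/4$. Then $\gamma_i<Z-3/4<5/14$ for all $i\ne1$. Estimate (iii) gives $Z+2x>3$, so $x>53/56$.

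Take $U=\{1,i,i'\}$, where $i$ and $i'$ are the two lightest rows other than row $1$. By (8), $|K|+v(U)<3+2e<4+e$, which is the first condition. Furthermore,
$$v(U)<\frac{1+H}2<\frac{27}{14},\qquad\operatorname{cut}(U)<\frac57,\qquad y_i+y_{i'}>x-\frac57>\frac{13}{56}.$$
Since $y_i,y_{i'}<1$, we conclude that
$$\operatorname{ex}(U)=\max\{\operatorname{cut}(U),\,v(U)-1-y_i-y_{i'}\}<\frac34.$$
The lemma follows. □

**Lemma 12.** *$WAR(Rm(NP))\le\rho_m$.*

*Proof.* Take $U$ from Lemma 11. Define a schedule $X$ as follows. A job that $S_0$ puts on $M_i$ stays there if $i\in K$, and goes to its machine in $C$ if $i\in U$.

The load of $M_\ell$ in $X$ is at most $\tau+y_\ell$ for $\ell\in U$, and at most $1+\tau+y_\ell$ for $\ell\in K$. Thus $E(X,\tau)\le|K|+v(U)$ and $E(X,1+\tau)\le\operatorname{ex}(U)$. By (1) and Lemma 11,
$$\sigma_{j+1}(X)\le\min\{W(j),\ \rho+j(1+\tau)\}\qquad(0\le j\le N).$$

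We have $W(k)\le\rho F(k)$ by Lemma 10, and $W(N)\le\rho F(N)$ by admissibility. So Lemma 6 gives $\sigma_{j+1}(X)\le\rho F(j)$ for $k\le j\le N$. The case $j=0$ is immediate.

Let $1\le j<k$. If $j$ is low, then $\rho F(j)\ge\rho+j(1+\tau)$ by (3) and Lemma 9.

If $j$ is high, put $\delta=b-re\in[0,e)$, so that $W(k)=\rho+k(1+\tau)-\delta$. We have $V_j(0)>\rho$ and $\rho V_j(k)\ge\rho F(k)\ge W(k)$. Therefore
$$\rho F(j)=\rho V_j(j)\ge\Big(1-\frac jk\Big)\rho^2+\frac jkW(k)=\rho+j(1+\tau)+\frac{(k-j)\rho\beta-j\delta}k.$$
The last term is nonnegative, since $j\delta\le(k-1)e<\rho\beta$ by (7).

So $X$ is good, contrary to our supposition. Hence every instance has a good schedule. □

Related machines are a special case of unrelated machines. Lemma 4, Theorem 5 and Lemmas 7 and 12 therefore give our main result.

**Theorem 13.** *Let $m\ge2$, and let the machine speeds be part of the input. Then*
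$$WAR(Qm(NP))=WAR(Rm(NP))=\rho_m,$$
*and $WAR(\mathcal P)=(\sqrt m+1)/2$ for each $\mathcal P\in\{Qm(PP),Qm(FP),Rm(PP),Rm(FP)\}$.*
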